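# Square-Root Rounding Bounds for Infinite-Horizon Counting Problems on Strongly Connected Abstractions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the coordination of $N$ copies of a deterministic transition system with $m$ transitions, subject to $L$ counting constraints that must hold forever. For strongly connected systems, we show that every solution of the linear relaxation can be rounded, over the whole infinite horizon, with constraint violation $O(\sqrt{m\ln(2Lm)})$, regardless of $N$. The same order is attained by a prefix-suffix solution obtained from one linear program, of size polynomial in $N$, $m$ and $L$, that involves no cycle set. The bound is optimal up to a constant when $m^2\le L\le 2^m$, and up to a factor $O(\sqrt{\ln m})$ when $3\le L\le m^2$. For arbitrary graphs with $L\ge2$ and $LN\le 2^{\sqrt m}$, the worst-case violation is $m^{3/4}$ up to logarithmic factors.

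## I. Introduction

Correct-by-construction synthesis becomes possible for very large systems when the subsystems are interchangeable and the specification only counts them. Nilsson and Ozay [1], [2] showed that one finite abstraction then serves all subsystems, and that synthesis reduces to an integer linear program over the numbers of subsystems in each abstract state. Related work treats counting temporal logics [3] and implicit invariant sets [4]. The integer program is hard to solve in general, so it matters how much is lost by solving its linear relaxation instead.

Let the abstraction $G$ have $n$ states and $m$ transitions, and let there be $N$ subsystems and $L$ constraints. The analysis in [1] has three parts.

- The integer program is complete if it uses a prefix of length $\binom{n+N-1}{N}$ and all cycles up to $n$ times that length [1, Thm. 5].
- If a solution exists, the linear relaxation is feasible with bounds relaxed by $\epsilon$, prefix length $(\operatorname{diam}(G)^2+1)N/\epsilon$, and all simple cycles [1, Thm. 6]. The resulting point need not be integral, and there can be exponentially many simple cycles.
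- On an aperiodic graph, a fractional suffix on cycles $C_j$, $j\in[J]$, can be rounded with violation at most $J+\sum_j|C_j|/4$. The term $|C_j|/4$ can be replaced by the number of segments in which $C_j$ meets the counting set [1, Thms. 7 and 8].

The last bounds are small for a few cycles with few segments, but the loss can be linear in $m$. If every second transition of an even cycle $C$ is counted and the cycle carries $|C|/2$ subsystems, the rounding of [1] loses exactly $|C|/4$. The prefix is not rounded. It must be found from another integer program, which is not guaranteed to be feasible.

General rounding methods give the following for a horizon $T$. Integrality of network flows gives an error of at most $m$. Independent sampling of paths [5] gives $O(\sqrt{N\ln(2LT)})$. Tightening schemes for multi-agent integer programs [6]–[8] have worst-case margins proportional to the number $LT$ of coupling constraints. The recently proved Komlós bound [9] is in terms of column norms, which for paths can be $\sqrt{LT}$. Each of these bounds is either linear in $m$ or grows with the horizon.

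In this work we round the entire trajectory. On strongly connected graphs the violation is
$$O\big(\sqrt{m\ln(2Lm)}\big),$$
independently of $N$ and of the horizon. A finite-horizon linear program without cycles then either proves infeasibility or yields an *integer* prefix-suffix solution of polynomial length with a violation of this order (Theorem 2). Without any connectivity assumption the logarithm also contains $N$ and the least common multiple of the periods of the components (Theorem 3). Table I compares these guarantees with our lower bounds (Theorem 4).

**Table I.** Worst-case violation needed by integer solutions when the infinite-horizon relaxation is feasible.

| Instances | Upper bound | Lower bound |
|---|---|---|
| Strongly connected, $3\le L\le m^2$ | $O(\sqrt{m\ln m})$ | $\Omega(\sqrt m)$ |
| Strongly connected, $m^2\le L\le2^m$ | $O(\sqrt{m\ln L})$ | $\Omega(\sqrt{m\ln L})$ |
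| Any graph, $L\ge2$, $LN\le2^{\sqrt m}$ | $O(m^{3/4}\ln^{1/4}m)$ | $\Omega(m^{3/4}/\ln^{1/4}m)$ |

**Example 1.** Consider thermostatically controlled loads with two modes and $n$ temperature bins inside the dead band, with an upper and a lower bound on the number of loads that are on. Then $L=2$ and $m\le2n$. Suppose that the graph of safe transitions is strongly connected. If the relaxation is feasible with a margin of $C\sqrt{n\ln(2n)}$ loads, for an absolute constant $C$, then an exact schedule exists, however large the population is.

The rounding uses ideas from discrepancy theory. Sweeping through the data while keeping few variables fractional goes back to Bárány and Grinberg [10]. Charging the error to an energy term, and choosing spectrally favorable directions for an exponential potential, follow [11]–[13]. What makes them effective here is permutation symmetry: any revision of the past that preserves the present histogram leaves the future unaffected, and this takes only $n-1$ linear equations.

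### A. Overview and Paper Structure

Sections II and III give the definitions. Section IV describes the rounding, which keeps fewer than $2m$ subsystems undecided and occasionally reroutes one of them so that old decisions become final. Section V closes the rounded trajectory into a periodic suffix and proves the main result. Section VI treats arbitrary graphs, and Section VII gives examples that establish the lower bounds. The technical proofs are in the appendix.

## II. Notation and Preliminaries

We write $[N]=\{0,\dots,N-1\}$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute. Operation counts refer to unit-cost real arithmetic, including $\exp$ and $\ln$.

A deterministic finite transition system is viewed as a directed multigraph $G=(\mathcal Q,E)$, with one edge for each admissible state-action pair. We put $n=|\mathcal Q|$ and $m=|E|$. States from which no infinite walk starts can be deleted, so we assume that every state has an outgoing edge. In particular, $n\le m$.

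The *period* of a strongly connected component that contains a cycle is the greatest common divisor of its cycle lengths. We let $P$ be the least common multiple of these periods.

**Definition 1.** For an integer $D\ge1$, let $S(q)$ be the set of endpoints of walks from $q$ whose length is a positive multiple of $D$. We call $D$ a **rerouting time** of $G$ if, for every $q$ and all $q',q''\in S(q)$, there is a walk of length exactly $D$ from $q'$ to $q''$.

**Proposition 1.** *Suppose that every edge of $G$ lies on a cycle, or that all cycles lie in one aperiodic strongly connected component. Then $P\lceil 2n^2/P\rceil$ is a rerouting time. In particular, a strongly connected graph has a rerouting time $D\le3n^2$.*

For a strongly connected aperiodic graph one may also take $D=\operatorname{diam}(G)^2+1$, because any two states are joined by a walk of that length [14]. This is the quantity that appears in [1, Thm. 6].

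## III. The Counting Problem and Its Relaxation

A **trajectory** of length $T\le\infty$ is a sequence of vectors $r(s)\in\mathbb R^E$, $0\le s<T$, with aggregate states $w(s)$, such that
$$r(s)\ge0,\qquad \sum_{e\text{ leaving }q}r_e(s)=w_q(s),\qquad \sum_{e\text{ entering }q}r_e(s)=w_q(s+1).\tag{1}$$
The initial state $w(0)$ is always the histogram of the initial states $\xi_i$, $i\in[N]$, of the subsystems. Integer trajectories are exactly the aggregates of $N$ walks starting at the states $\xi_i$.

A **counting constraint** is a pair $(X_l,R_l)$, $l\in[L]$, with $X_l\subset E$ and $R_l\in\mathbb R$. It requires
$$c_l(r,s):=\sum_{e\in X_l}r_e(s)\le R_l\qquad\text{for all }s.\tag{2}$$
A trajectory has **violation** at most $V\ge0$ if $c_l(r,s)\le R_l+V$ for all $s$ and $l$.

**Problem 1** ([1]). Given $G$, $w(0)$ and the counting constraints, find an infinite integer trajectory with violation zero.

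We denote by $\mathrm{LP}(T)$ the linear feasibility problem (1)–(2) with horizon $T$. For finite $T$ it has $O(mT)$ variables and $O((m+L)T)$ constraints. If $\mathrm{LP}(T)$ is infeasible for some $T$, then Problem 1 has no solution.

An integer trajectory that eventually has period $H$ is of *prefix-suffix type* in the sense of [1], with cycles of length at most $nH$. As in the proof of [1, Thm. 5], one period is an integer circulation on the state set $\mathcal Q\times\mathbb Z_H$, and its simple cycles project to cycles of $G$ with integer assignments.

## IV. Rounding a Fractional Trajectory

Fix a trajectory $r$ with states $w$. When $G$ has a rerouting time $D$, put
$$\Delta=5\sqrt{m\ln(12LmD)}+1.\tag{3}$$

**Theorem 1.** *In each of the following cases there is an integer trajectory $z$, with the same length $T$ and initial state as $r$, that satisfies the stated bound for all $s$ and $l$.*

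*(a) If $T$ is finite, then $c_l(z,s)\le c_l(r,s)+5\sqrt{m\ln(6LT)}$.*

*(b) If $G$ has a rerouting time $D$, and $T$ is infinite or a multiple of $D$, then $c_l(z,s)\le c_l(r,s)+\Delta$.*

*(c) Suppose in (b) that $T=T_0+2nD$, where $T_0$ is a positive multiple of $D$, and that $r(s)$ is integral for $s\ge T_0$. Then $z$ can also be required to have the same final state as $r$.*

The rest of this section describes the construction. Its analysis is completed in the appendix.

### A. Plans

A **history** of length $t$ is a tuple $h=(e_0,\dots,e_{t-1};q)$ of $t$ edges and a *current state* $q=q(h)$. For now, the edges are not required to form a walk.

**Definition 2.** A **plan** of length $t$ assigns to each subsystem $i$ a probability distribution $p_i$ on histories of length $t$, such that
$$\sum_{i\in[N]}\Pr_{h\sim p_i}[q(h)=q]=w_q(t),\qquad q\in\mathcal Q.\tag{4}$$
Subsystem $i$ is **undecided** if the support of $p_i$ has at least two elements. Step $s$ is **settled** for $i$ if all histories in this support have the same edge $e_s$.

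A plan of length $t$ is **extended** as follows. For each state $q$, represent the pairs $(i,h)$ with $q(h)=q$ by consecutive intervals of lengths $p_i(h)$. By (4) they fill $[0,w_q(t)]$. Partition this interval a second time into pieces of lengths $r_e(t)$, one for each edge $e$ leaving $q$. If the interval of $(i,h)$ overlaps that of $e$, append $e$ to $h$, make the head of $e$ the current state, and give the new history a probability equal to the length of the overlap.

The result is a plan of length $t+1$ in which the expected number of users of $e$ at step $t$ is $r_e(t)$. The distributions of the earlier edges do not change. The second partitions have at most $m-n$ interior breakpoints in total. Hence *at most $m-n$ subsystems become undecided*, and the total size of the supports grows by at most $m-n$.

### B. A Potential Function

For an index $j=(s,l)$ let $Y_{ij}=\Pr_{p_i}[e_s\in X_l]$. Let $\mu_j$ be the value of $\sum_iY_{ij}$ at the moment when step $s$ is appended. For the extension above, $\mu_j=c_l(r,s)$. Given $0<\lambda\le1/8$ and weights $\omega_j\ge0$, define
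$$\phi_j=\exp\Big(\lambda\Big(\sum_iY_{ij}-\mu_j\Big)+4\lambda^2\sum_iY_{ij}(1-Y_{ij})\Big),\qquad \Psi=\sum_j\omega_j\phi_j.\tag{5}$$
Two operations bring a plan closer to being deterministic without increasing $\Psi$.

**Lemma 1 (reduction).** *Every plan can be changed into a plan of the same length with fewer than $2n$ undecided subsystems, without enlarging any support and without increasing $\Psi$.*

**Lemma 2 (commitment).** *For every subsystem $i$, some edge sequence occurring in the support of $p_i$ has the following property. Substituting it for the edge sequences of all histories of $i$, while keeping their current states, does not increase $\Psi$.*

*Proof.* Draw the sequence from $p_i$. Then $Y=Y_{ij}$ is replaced by a Bernoulli variable $B$ with mean $Y$. Since $e^x\le1+x+x^2$ for $|x|\le1$,
$$\mathbb E\,e^{\lambda B}\le e^{\lambda Y}\big(1+\lambda^2Y(1-Y)\big)\le e^{\lambda Y+4\lambda^2Y(1-Y)}.$$
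So the expectation of each $\phi_j$ is at most its old value, and some outcome does not increase $\Psi$. ∎

Committing $i$ settles all of its steps so far and preserves (4). Its current state may afterwards differ from the head of its last edge. We call this a **jump**.

### C. The Rounding Procedure

Put $T_0=T$ in cases (a) and (b). Let $W=T$ in case (a), and $W=2mD$ in cases (b) and (c). Set
$$\ell=\ln(6LW),\qquad \lambda=\min\Big\{\frac18,\ \frac14\sqrt{\ell/m}\Big\}.\tag{6}$$

**Algorithm 1.** Start from the plan of length zero in which subsystem $i$ is at $\xi_i$. For $t=1,2,\dots,T_0$:

1. Extend the plan to length $t$, and set $\omega_{(s,l)}=(1-1/W)^{t-1-s}$ for $s<t$.
2. Apply Lemma 1.
3. In cases (b) and (c), if $D$ divides $t$ and $t<T_0$, find the earliest step that is unsettled for some subsystem. If there is one, commit one such subsystem.

In case (c), next append the terminal phase described in the appendix. If $T$ is finite, finish by committing all subsystems in turn.

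The discount in line 1 keeps $\Psi$ bounded over an infinite run. Line 3 settles each step before its weight falls below $1/e$. It creates at most one jump every $D$ steps, so all jumps can be removed by rerouting one subsystem at a time.

## V. Analysis of the Linear Program

### A. Closing a Trajectory Into a Suffix

To obtain a periodic suffix, we gradually send the subsystems back to earlier parts of their own walks and round the result. Moving a small fraction of the population at a time is an idea from the proof of [1, Thm. 6].

**Lemma 3.** *Let $D$ be a rerouting time, let $K\ge1$ be an integer, and put $H=(K+2n)D$. Let $z$ be an integer trajectory of length $2H$ with violation at most $V$. Then some integer trajectory of length $H$ starts and ends at the state of $z$ at time $H$ and has violation at most $V+N/K+\Delta$.*

*Proof.* Decompose $z$ into walks $\pi_i$, and write $\pi_i(s)$ for the state at time $s$. For $u\in[K]$ define a closed walk $\pi_i^u$ of length $H$ in three pieces:

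- follow $\pi_i$ from time $H$ to time $H+uD$;
- go to $\pi_i((u+1)D)$ in $D$ steps, which Definition 1 allows;
- follow $\pi_i$ from time $(u+1)D$ to time $H$.

Let $r'$ be the trajectory obtained by giving every $\pi_i^u$ weight $1/K$. For $vD\le s<(v+1)D$ with $v\in[K]$,
$$c_l(r',s)\le\frac{K-1-v}{K}\,c_l(z,H+s)+\frac vK\,c_l(z,s)+\frac NK\le R_l+V+\frac NK.$$
For $s\ge KD$ we have $r'(s)=z(s)$, which is integral. Theorem 1(c) with $T_0=KD$ gives the claim. ∎

### B. Main Result

**Theorem 2.** *Let $G$ have a rerouting time $D$. Let $K\ge1$ be an integer and put $H=(K+2n)D$.*

1. *If $\mathrm{LP}(2H)$ is infeasible, Problem 1 has no solution.*
2. *If $\mathrm{LP}(2H)$ is feasible, there is an infinite integer trajectory with prefix length $H$, period $H$, and violation at most $2\Delta+N/K$. It can be computed deterministically from a feasible point, with a number of operations polynomial in $N,K,m,L$ and $D$.*
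3. *If $\mathrm{LP}(\infty)$ is feasible, there is an infinite integer trajectory with violation at most $\Delta$.*

*Proof.* The first claim was noted in Section III, and the third is Theorem 1(b). For the second, Theorem 1(b) turns a feasible point into an integer trajectory $z$ of length $2H$ with violation at most $\Delta$. Follow $z$ until time $H$, and then repeat forever the closed trajectory from Lemma 3. The operation count is verified at the end of the proof of Theorem 1. ∎

Taking $K=\lceil N/\Delta\rceil$ and using Proposition 1 gives the following.

**Corollary 1.** *Let $G$ be strongly connected, or let all of its cycles lie in one aperiodic strongly connected component. Then $D$ can be chosen so that $\Delta=O(\sqrt{m\ln(2Lm)})$, and there is an $H=O(n^2N/\Delta+n^3)$ with the following properties.*

- *If $\mathrm{LP}(2H)$ is feasible, there is an integer prefix-suffix trajectory with prefix length $H$, period $H$, and violation at most $3\Delta$.*
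- *If $\mathrm{LP}(2H)$ is feasible with the bounds $R_l-3\Delta$, such a trajectory solves Problem 1 exactly.*

**Remark 1.** Constraints with $R_l=0$, such as dead bands, can be enforced exactly by first deleting their edges. The assumptions then refer to the pruned graph.

**Remark 2.** Suppose $G$ is the $\epsilon$-approximately bisimilar abstraction of a sampled switched system constructed in [1]. By [1, Thm. 1], a solution on $G$ for the $\epsilon$-expanded counting sets gives a solution for the sampled system with the same bounds. The guarantees above, applied to the expanded sets, therefore carry over to the continuous-state problem.

## VI. Extension to Arbitrary Graphs

In a general graph some decisions are irreversible and there may be no rerouting time. However, each subsystem changes component only a bounded number of times.

**Theorem 3.** *For an arbitrary $G$, put $D=P\lceil2n^2/P\rceil$ and $T=2nN(N+2n)D$. If $\mathrm{LP}(T)$ is feasible, there is an infinite integer trajectory of prefix-suffix type with violation*
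$$O\big(\sqrt{m\ln(2LmNP)}\big)\le O\big(m^{3/4}\ln^{1/4}(2m)+\sqrt{m\ln(2LN)}\big).$$

*Proof.* Theorem 1(a) gives $N$ walks of length $T$ with violation at most $V=5\sqrt{m\ln(6LT)}$. Each walk changes strongly connected component at most $n-1$ times. Divide the horizon into $nN$ windows of length $2(N+2n)D$. In at least one window, no walk changes component.

During that window all walks stay in the subgraph $G'$ formed by the edges that lie on cycles. This subgraph has $n'\le n$ states and at most $m$ edges, and $D$ is a rerouting time for it by the proof of Proposition 1. Apply Lemma 3 to $G'$, with $K=N$ and $H=(N+2n')D$, on the first $2H$ steps of the window.

Follow the original walks until $H$ steps into the window, and then repeat the resulting closed trajectory. The violation is at most $V+1+\Delta$. Since $D\le P+2n^2$, this gives the first bound.

The periods of the components sum to at most $n$. By Landau's theorem [15], positive integers with sum at most $n$ have a least common multiple of at most $\exp(O(\sqrt{n\ln(2n)}))$. This gives the second bound. ∎

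The horizon in Theorem 3 is polynomial in $n$, $N$ and $P$, but $P$ can be superpolynomial in $n$.

## VII. Examples

The following examples limit what any rounding method can achieve. They adapt two standard discrepancy lower bounds, based on orthogonality and on random set systems (see [16]).

**Theorem 4.** *There is a constant $c>0$ such that, for all sufficiently large $m$, instances of each kind below exist. They have two modes, at most $m$ transitions and at most $m$ subsystems, and $\mathrm{LP}(\infty)$ is feasible. Yet every infinite integer trajectory has violation at least*

*(a) $c\sqrt m$, with $L=3$ and $G$ strongly connected and aperiodic;*

*(b) $c\,m^{3/4}/\ln^{1/4}m$, with $L=2$;*

*(c) $c\sqrt{m\ln L}$, with $G$ strongly connected and any prescribed $L$ satisfying $m^2\le L\le2^m$.*

The three parts are proved in the next three subsections.

### A. A Single Cycle

Let $p\equiv3\pmod4$ be prime, let $Z\subset\mathbb Z_p$ be the set of nonzero squares, and put $N_p=(p-1)/2$.

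**Lemma 4.** *Let $\alpha:\mathbb Z_p\to\mathbb Z$ have sum $N_p$, and put $f(s)=\sum_x\alpha(x)\mathbf 1_Z(x+s)$. Then $\max f-\min f\ge\sqrt p/2$.*

Let $G_p$ consist of the cycle $x\to x+1$ on $\mathbb Z_p$ and a complete binary tree of depth $d=\lceil\log_2p\rceil$, directed away from its root. Identify the leaves with states of the cycle so that every state of the cycle is used. The graph has fewer than $5p$ edges. Place $N_p$ subsystems at the root.

Let $X^+$ contain the cycle edges that leave states in $Z$, and let $X^-$ contain the other cycle edges. Give them the bounds $R^+=N_p|Z|/p$ and $R^-=N_p-R^+$. Spreading the mass uniformly over the cycle solves $\mathrm{LP}(\infty)$.

For part (a), add a return path with $p$ edges from state $0$ to the root, with a loop at one of its inner states. Put the new edges in a third counting set, with bound zero. The graph is now strongly connected and aperiodic, and has at most $6p$ edges.

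Consider an integer trajectory with violation at most $V$. At time $d$ all subsystems are on the cycle. Let $\alpha$ be their histogram. A subsystem that leaves the cycle during steps $d,\dots,d+p-1$ uses a new edge at step $d+p-1$, so at most $V$ subsystems leave during these steps. Consequently, for all $s\in[p]$,
$$f(s)\le R^++2V,\qquad N_p-f(s)\le R^-+2V.$$
Lemma 4 gives $V\ge\sqrt p/8$. By the prime number theorem for arithmetic progressions, we can choose $p$ between $m/12$ and $m/6$. ∎

### B. Cycles of Coprime Lengths

Take the disjoint union of the graphs $G_p$, without return paths, over all primes $p\equiv3\pmod4$ in $(x,2x]$. Let $X^\pm$ be the unions of their counting sets and $R^\pm$ the sums of their bounds. Then $\mathrm{LP}(\infty)$ is feasible.

In an integer trajectory, every subsystem eventually circulates on a cycle. From then on, a violation of at most $V$ confines the $X^+$-count to $[R^+-V,R^++V]$. By the Chinese remainder theorem, all cycles attain their largest counts at a common time, and their smallest counts at another common time. Lemma 4 therefore gives
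$$2V\ge\sum_p\frac{\sqrt p}2=\Omega\Big(\frac{x^{3/2}}{\ln x}\Big).$$
The numbers of edges and of subsystems are $O(x^2/\ln x)$. Taking $x$ to be a small constant times $\sqrt{m\ln m}$ proves part (b). ∎

### C. Many Constraints

Let $M=2\lfloor m/4\rfloor$. Take a cycle on $M$ states in which every edge is doubled, with one subsystem at each state. Independently for each $l$ and each state, put one of the two outgoing edges in $X_l$, chosen uniformly at random. Set $R_l=M/2$. Then $r_e(s)=1/2$ solves $\mathrm{LP}(\infty)$.

Put $t=\lfloor\frac14\sqrt{M\ln L}\rfloor$, so that $t<M/2$. For a fixed choice of first actions, the $L$ counts at step zero are independent binomial variables. By the standard entropy estimate for binomial coefficients, each equals $M/2+t$ with probability
$$\theta=2^{-M}\binom M{M/2+t}\ge\frac{e^{-4t^2/M}}{\sqrt{2M}}\ge\frac{L^{-1/4}}{\sqrt{2M}}.$$
Since $L\ge4M^2$, we have $\theta L\ge2M$. The probability that some choice of first actions has violation less than $t$ is thus at most $2^Me^{-2M}<1$. This proves part (c). ∎

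## VIII. Conclusion

On strongly connected abstractions, the linear relaxation decides the infinite-horizon counting problem up to a margin $O(\sqrt{m\ln(2Lm)})$. Neither a cycle set nor an integer program is needed, and the margin does not depend on the number of subsystems. On general graphs, irreversible choices and coprime periods raise the worst-case exponent from $1/2$ to $3/4$ when $L$ and $N$ are polynomial in $m$.

Two questions remain open. The first is to close the factor $\sqrt{\ln m}$ in the first and last rows of Table I. The second is whether the dependence on $\ln N$ in Theorem 3 can be removed.

## Appendix: Proofs

### Proof of Proposition 1

We show that every multiple $D\ge2n^2$ of $P$ is a rerouting time. Let $q',q''\in S(q)$.

If every edge lies on a cycle, then $q,q',q''$ belong to one component, of some period $p$. Within a component, walks with the same endpoints have equal lengths modulo $p$. Hence every walk from $q'$ to $q''$ has length divisible by $p$.

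Suppose instead that all cycles lie in one aperiodic component. No edge leaves it, because every walk can be continued until it meets a cycle. Thus every walk of length at least $n$ ends in this component. So $q'$ and $q''$ lie in it, and the same conclusion holds with $p=1$.

In either case, choose a walk from $q'$ to $q''$ of length $k\le n^2$ that visits every state of the component. The simple cycles of the component have lengths at most $n$, with greatest common divisor $p$. By Schur's bound for the Frobenius problem [17], every multiple of $p$ that is at least $n^2$ is a nonnegative integer combination of these lengths. This applies to $D-k$. Inserting the corresponding cycles gives a walk of length $D$.

For a strongly connected graph $P\le n$, so $P\lceil2n^2/P\rceil\le3n^2$. ∎

### Proof of Lemma 1

Suppose that at least $2n$ subsystems are undecided, and select $2n$ of them. For each selected $i$, choose distinct histories $h_i,h_i'$ in its support and put $y_i=p_i(h_i)$. A vector $x\in\mathbb R^{2n}$ defines a *move*, which adds $x_i$ to $p_i(h_i)$ and subtracts $x_i$ from $p_i(h_i')$.

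Let $\mathcal V$ be the subspace defined by
$$\sum_ix_i\big(\mathbf 1_{\{q(h_i)\}}-\mathbf 1_{\{q(h_i')\}}\big)=0,\qquad \sum_ix_iy_i=0.$$
The first condition says that the move preserves (4). It has rank at most $n-1$, so $\dim\mathcal V\ge n$.

A move changes $Y_{ij}$ by $a_{ij}x_i$, where $a_{ij}\in\{-1,0,1\}$. Put $b_{ij}=a_{ij}(1+4\lambda(1-2Y_{ij}))$, so that $|b_{ij}|\le\frac32|a_{ij}|$. The exponent in (5) changes by exactly $u_j-v_j$, where
$$u_j=\lambda\sum_ib_{ij}x_i,\qquad v_j=4\lambda^2\sum_ia_{ij}^2x_i^2.$$

*Choice of direction.* Let $b_j=(b_{ij})_i$ and $A=\sum_j\omega_j\phi_jb_jb_j^\top$. Write $A=\Gamma B\Gamma$, where $\Gamma=\operatorname{diag}(\sqrt{A_{ii}})$ and $B$ is positive semidefinite with diagonal entries at most one.

Since $\operatorname{tr}B\le2n$, fewer than $n$ eigenvalues of $B$ exceed $2$. Requiring $\Gamma x$ to be orthogonal to the corresponding eigenvectors imposes fewer than $n$ linear conditions. So there is a nonzero $x\in\mathcal V$ with
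$$x^\top Ax\le2\sum_iA_{ii}x_i^2.\tag{7}$$
For this $x$ and all its multiples,
$$\sum_j\omega_j\phi_ju_j^2=\lambda^2x^\top Ax\le\frac92\lambda^2\sum_j\omega_j\phi_j\sum_ia_{ij}^2x_i^2=\frac98\sum_j\omega_j\phi_jv_j.\tag{8}$$
Choose the sign of $x$ so that $\sum_j\omega_j\phi_ju_j\le0$. Then scale $x$ by the largest positive factor for which $\|x\|_1\le1$ and all probabilities remain nonnegative.

*Change of the potential.* We have $|u_j|\le3/16$ and $0\le v_j\le1/16$. Therefore $|u_j-v_j|\le1/4$ and $(u_j-v_j)^2\le u_j^2+\frac7{16}v_j$. For $|\tau|\le1/4$ we have $e^\tau\le1+\tau+\frac35\tau^2$. By (8), the change of $\Psi$ is at most
$$\sum_j\omega_j\phi_j\Big(u_j-v_j+\frac35\Big(u_j^2+\frac7{16}v_j\Big)\Big)\le\Big(-1+\frac35\cdot\frac{25}{16}\Big)\sum_j\omega_j\phi_jv_j\le0.$$

*Termination.* Repeat with the same pairs $h_i,h_i'$, recomputing $y$ and $x$, until one of these histories has probability zero. Every earlier move has $\|x\|_1=1$ and $x\perp y$, so it increases $\|y\|_2^2$ by at least $1/(2n)$. As $\|y\|_2^2\le2n$, a history is removed within $4n^2+1$ moves.

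If at least $2n$ subsystems are still undecided, make a new selection. The supports are finite and never grow, so the process ends. ∎

### Proof of Theorem 1

Put $\beta=e^{2\lambda^2m}$.

*Step 1: the potential stays bounded.* Before each extension, fewer than $2n$ subsystems are undecided. After it, fewer than $2n+(m-n)\le2m$ are. Each new term therefore starts at
$$\phi_j\le\exp\big(4\lambda^2\cdot2m\cdot\tfrac14\big)=\beta.$$
Line 1 multiplies the old part of $\Psi$ by $1-1/W$ and adds $L$ new terms of weight one. Lines 2 and 3 do not increase $\Psi$. By induction, $\Psi\le LW\beta$ throughout the loop.

*Step 2: the terminal phase in case (c).* The last $2nD$ steps of $r$ are integral, so they decompose into $N$ walks. By (4), each decided subsystem can be given its own walk, starting at its current state. There remain $k<2n$ undecided subsystems and $k$ walks $\zeta_a$, $a\in[k]$.

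Let $q_a$ be the first state of $\zeta_a$, and let $k_q$ be the number of remaining walks that start at $q$. By (4), the $k\times k$ matrix
$$F_{ia}=\Pr_{p_i}[q(h)=q_a]\,/\,k_{q_a}$$
is doubly stochastic. By Birkhoff's theorem there is a bijection $\sigma$ with $F_{i\sigma(i)}>0$ for all undecided $i$.

Divide the last $2nD$ steps into $2n$ blocks of length $D$. Extend each history $h$ of an undecided subsystem $i$ at random, as follows.

- Choose $\zeta_a$ uniformly among the remaining walks that start at $q(h)$. Independently, choose $u\in[2n]$ uniformly.
- Follow $\zeta_a$ before block $u$, and follow $\zeta_{\sigma(i)}$ after block $u$.
- In block $u$, take a walk from the state of $\zeta_a$ at the start of the block to the state of $\zeta_{\sigma(i)}$ at its end.

The connecting walk exists. A commitment does not change the possible current states of a subsystem, and a reduction only removes some. So, by induction, at every positive multiple of $D$ all possible current states of $i$ lie in $S(\xi_i)$. In particular, $\zeta_a$ and $\zeta_{\sigma(i)}$ start in $S(\xi_i)$, and they are in $S(\xi_i)$ at all block boundaries.

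In every outcome the final histogram is $w(T)$. At any step $s\ge T_0$, the expected number of undecided subsystems following a given $\zeta_a$ is $1-1/(2n)$, because $F$ has unit column sums and $\sigma$ is a bijection. The expected number on connecting walks is $k/(2n)<1$. Hence
$$\mu_{(s,l)}\le c_l(r,s)+1\qquad\text{for }s\ge T_0.\tag{9}$$

Add the terms for these steps to $\Psi$ with weight one, leaving the old weights unchanged. There are $2nDL\le LW$ new terms, each at most $\beta$. Thus $\Psi\le2LW\beta$, and the final commitments preserve this bound.

*Step 3: every step is settled in time.* We claim that each step $s$ becomes settled for all subsystems while its weight is at least $1/e$. A settled step stays settled and keeps its edge.

The steps of the terminal phase have weight one. If $s<T_0\le s+W$, the final commitments settle step $s$ while its weight is at least $(1-1/W)^{W-1}\ge1/e$. This covers case (a) completely.

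Now let $s+W<T_0$. Just after the extension to length $s+1$, fewer than $2m$ subsystems have an unsettled step among $0,\dots,s$. No subsystem joins this set later. Each execution of line 3 removes one member, as long as the set is nonempty. Line 3 is executed at $2m$ of the times $s+1,\dots,s+W$. So step $s$ is settled by time $s+W$, when its weight is $(1-1/W)^{W-1}\ge1/e$.

*Step 4: the counts.* Let $g_j$ be the final number of subsystems with $e_s\in X_l$, minus $\mu_j$. Once step $s$ is settled for all subsystems, $\phi_j=e^{\lambda g_j}$. Steps 1–3 give $e^{\lambda g_j}\le2eLW\beta\le6LW\beta$, that is,
$$g_j\le2\lambda m+\ell/\lambda.$$
If $\ell\le m/4$, then $\lambda=\frac14\sqrt{\ell/m}$ by (6), and $g_j\le\frac92\sqrt{m\ell}$.

If $\ell>m/4$, note that $Y_{ij}$ can change only for subsystems that were undecided just after step $s$ was appended. Hence $g_j\le2m\le4\sqrt{m\ell}$. In both cases,
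$$g_j\le5\sqrt{m\ell}.\tag{10}$$
In case (a) line 3 is never used, so the final edge sequences are walks, and (10) proves the claim.

*Step 5: removal of jumps.* In cases (b) and (c), the final edge sequence of subsystem $i$ starts at $\xi_i$. It is a walk, except that $e_t$ may fail to start at the head of $e_{t-1}$ if $i$ was committed in line 3 at time $t$.

As observed in Step 2, the possible current states of $i$ at positive multiples of $D$ lie in $S(\xi_i)$. This holds in case (b) as well. So the heads of $e_{t-1}$ and $e_{t+D-1}$ both lie in $S(\xi_i)$. Replace $e_t,\dots,e_{t+D-1}$ by a walk of length $D$ between these two states.

The replacements occupy disjoint time intervals, all before $T_0$, and each preserves the state at the end of its interval. They turn all sequences into walks and increase each count by at most one. For $s<T_0$ the required bound follows from (10). For $s\ge T_0$ it follows from (9) and (10). Since $\ell=\ln(12LmD)$, the total excess is at most $\Delta$.

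*Operation count for finite $T$.* During the loop the supports have total size at most $N+mT$, and at most $mT$ histories are removed. So there are $O(n^2mT)$ moves in all. A vector satisfying (7) is found by diagonalizing the quadratic form $x^\top Ax-2\sum_iA_{ii}x_i^2$ on $\mathcal V$ by symmetric Gaussian elimination. A commitment tries each sequence in one support. The terminal phase needs one bipartite matching and enlarges the supports by a factor of at most $4n^2$. Walks of length $D$ are found by dynamic programming. The total is polynomial in $N,m,L$ and $T$. ∎

### Proof of Lemma 4

The set $Z$ is the Paley difference set [18]: $|Z|=(p-1)/2$, and $|Z\cap(Z+a)|=(p-3)/4$ for $a\ne0$. Let $\bar f$ be the mean of $f$. Expanding the square, and using that $\alpha-N_p/p$ has sum zero, gives
$$\sum_s(f(s)-\bar f)^2=\frac{p+1}4\sum_x\Big(\alpha(x)-\frac{N_p}p\Big)^2.$$
Integrality gives $\alpha(x)^2\ge\alpha(x)$, so the last sum is at least $N_p-N_p^2/p=(p^2-1)/(4p)$. The variance of $f$ over $\mathbb Z_p$ is therefore at least
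$$\frac{(p+1)(p^2-1)}{16p^2}\ge\frac p{16}.$$
The range of a function is at least twice its standard deviation, which proves the lemma. ∎
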